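\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of a Corrected Lipschitz aUCT Rule\\
for Lifelong Monte Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifelong Monte Carlo Tree Search (MCTS) reuses the value estimates of old tasks
on new ones. The Lipschitz aUCT rule of Zhang and Lan supports this by bounding
the difference of two estimates by a task distance plus a confidence term.
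However, the rule is false as printed, so it cannot be proved in that form. Its
derivation needs a worst-case distance and identical action choices, and we show
that it can fail with probability one if either is missing. This paper gives a
short proof of the corrected rule, consisting of one contraction and one
exponential moment, with no coupling of trajectories. The proof keeps the
original constants and applies to any two adaptive searches, however they depend
on each other. It adds one explicit term, which vanishes when the searches use
the same policy. We also find the best possible Lipschitz constant for the
original averaged distance.
\end{abstract}

\section{Introduction}

Monte Carlo Tree Search (MCTS) values an action by averaging the returns of
simulations, which are steered by a rule such as UCT~\cite{KS06}. When related
tasks arrive in sequence, one would like to reuse these averages. The LiZero
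algorithm of Zhang and Lan does so on the basis of their main result, the
Lipschitz aUCT rule~\cite[Theorem~3.2]{ZL25}. It asserts that the estimates
obtained from $N$ and $N'$ visits in two Markov decision processes (MDPs)
satisfy, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
\bigl|Q^N_{\M}(s,a)-Q^{N'}_{\M'}(s,a)\bigr|\le L\,d(\M,\M')+P(N,N'),
\end{equation}
where
\[
L=\frac1{1-\gamma},\qquad
P(N,N')=\frac{2R_{\max}}{1-\gamma}\sqrt{\frac{\ln(2/\delta)}{2\min(N,N')}},
\]
and $d$ is a uniform average of reward and transition differences. Later work
restates the rule for UCT and every $\delta\in(0,1)$, without a new
proof~\cite[Theorem~4.1]{ZAL26}.

However, \eqref{eq:printed} is false, and what we prove is a corrected statement.
The derivation in~\cite[Appendix~A.1]{ZL25} uses two hypotheses that the theorem
omits. It treats the distance as a bound at every state-action pair, and it
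assumes that the two searches choose the same actions. Neither can be dropped.

The derivation is also longer than it needs to be. It couples the simulations,
solves a recursion for the probability that they have separated by time $t$, sums
the resulting series, and pairs up the samples of the two searches. We replace
these steps by two observations. What remains of a policy after one step is again
a policy, so the largest value difference over \emph{all} policies obeys a
one-step contraction. Also, the noise of each search can be bounded separately,
and convexity then gives exactly $P(N,N')$ whatever the dependence between the
searches. The only inequality we import is Hoeffding's lemma.

We make three contributions. First, we give this short proof, which yields the
rule under the two omitted hypotheses and also covers searches that act
differently (Section~\ref{sec:main}). Second, we determine the exact price of
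keeping the averaged distance (Section~\ref{sec:avg}). Finally, we give
counterexamples showing that the corrections are needed (Section~\ref{sec:eval}).

\section{Background}

We consider MDPs $\M=\langle R,P\rangle$ and $\M'=\langle R',P'\rangle$ with the
same finite state space $\St$, finite action space $\Ac$ and discount
$\gamma\in(0,1)$. Rewards lie in $[0,R_{\max}]$ unless stated otherwise. We put
\[
V=\frac{R_{\max}}{1-\gamma},\qquad \kappa=\gamma V,
\]
which is the value of $\kappa$ used in the proof in~\cite{ZL25}. A \emph{policy}
maps the trajectory so far to a random next action or to a decision to stop.
Stopping models truncated rollouts. We write $Q^\pi_{\M}(s,a)\in[0,V]$ for the
expected discounted return of starting with $(s,a)$ and then following $\pi$, and
$Q^*_{\M}=\sup_\pi Q^\pi_{\M}$.

Fix an edge $(s,a)$ of the search tree and number the simulations that pass
through it. Let $\F_{i-1}$ be the information available when the $i$-th of them
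reaches the edge. The tree statistics do not change during a simulation, so the
selection rule and the rollout rule together form an $\F_{i-1}$-measurable policy
$\pi_i$. The return $G_i\in[0,V]$ is $\F_i$-measurable, and
\begin{equation}\label{eq:search}
\E[G_i\mid\F_{i-1}]=Q^{\pi_i}_{\M}(s,a),\qquad
Q^N_{\M}(s,a)=\frac1N\sum_{i=1}^N G_i .
\end{equation}
We call any sequence with these properties a \emph{search}. This includes UCT and
LiZero with rollouts. The counts $N,N'\ge1$ are fixed numbers, and primes mark
the search in $\M'$.

The tools we use are classical. Comparing one policy in two MDPs is the simulation
lemma of Kearns and Singh~\cite{KS02}, whose usual proof is a contraction
(see~\cite[Appendix~A]{LP24}). Rimon et al.~\cite{RTA22} give a finite-horizon
version for history-dependent policies, and Lecarpentier et al.~\cite{Lec21}
compare optimal values for lifelong learning. Splitting off the overlap of two
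distributions is an idea we take from Lobel and Parr~\cite{LP24}. The exponential
moment argument and the use of convexity for dependent sums go back to
Hoeffding~\cite{H63} and Azuma~\cite{A67}. Coquelin and Munos~\cite{CM07} center
tree returns at their conditional means, as we do, and show that UCT averages can
stay far from optimal values for a long time; see also~\cite{SXX19}. Our part is
the corrected statement, the arrangement of these tools into a short proof with
the constants of~\eqref{eq:printed}, and the examples.

\section{Our Proposed Proof}\label{sec:main}

\subsection{Deriving the Corrected aUCT Rule}

We need one quantity that compares the tasks and one that compares the searches.
All proofs are in the appendix.

\begin{definition}
Let $\tau(s,a)=\frac12\sum_{x}|P^a_{sx}-P'^a_{sx}|$. The \emph{worst-case
distance} is
\[
d_\infty(\M,\M')=\max_{s,a}\bigl[\,|R^a_s-R'^a_s|+\kappa\,\tau(s,a)\bigr].
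\]
\end{definition}

The proof in~\cite{ZL25} in effect works with $\Delta R+\kappa\Delta P$, where
$\Delta R=\max_{s,a}|R^a_s-R'^a_s|$ and $\Delta P=\max_{s,a}2\tau(s,a)$. This is at
least $d_\infty$, so a bound in terms of $d_\infty$ is stronger.

\begin{definition}
For $\mathcal K\in\{\M,\M'\}$, the average values in $\mathcal K$ of the policies
used by the two searches are
\[
\bar Q_{\mathcal K}=\frac1N\sum_{i=1}^N Q^{\pi_i}_{\mathcal K}(s,a),\qquad
\bar Q'_{\mathcal K}=\frac1{N'}\sum_{j=1}^{N'}Q^{\pi'_j}_{\mathcal K}(s,a).
\]
The \emph{average regrets} are $\rho=Q^*_{\M}(s,a)-\bar Q_{\M}$ and
$\rho'=Q^*_{\M'}(s,a)-\bar Q'_{\M'}$. The \emph{policy gap} is the random variable
\[
\beta=\min\bigl\{\,|\bar Q_{\M}-\bar Q'_{\M}|,\ |\rho-\rho'|\,\bigr\}.
\]
\end{definition}

\begin{theorem}[Corrected Lipschitz aUCT Rule]\label{thm:main}
Take any searches in $\M$ and $\M'$, with any joint distribution, and any
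$\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\bigl|Q^N_{\M}(s,a)-Q^{N'}_{\M'}(s,a)\bigr|
\le L\,d_\infty(\M,\M')+P(N,N')+\beta .
\end{equation}
In particular, \eqref{eq:printed} holds with $d_\infty$ in place of $d$ in each of
the following cases, since then $\beta=0$:
\begin{enumerate}
\item[(i)] all simulations of both searches follow one policy;
\item[(ii)] $N=N'$ and $\pi_i=\pi'_i$ for every $i$, where these policies may be
chosen adaptively;
\item[(iii)] each search follows policies that are optimal for its own MDP.
\end{enumerate}
\end{theorem}

Cases (i) and (ii) express the assumption of~\cite{ZL25} that the same action is
chosen in each state. Case (iii) allows the searches to act differently. In
general $\beta\le\max(\rho,\rho')$, so the extra term is small when both searches
have small regret. If the counts depend on the data, replace $\delta$ by
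$\delta/(N(N+1)N'(N'+1))$ inside $P$. A union bound then makes \eqref{eq:main}
hold for all counts at once.

The same proof repairs the upper confidence bound that LiZero transfers to a new
task~\cite[Corollary~3.3]{ZL25}.

\begin{corollary}[Corrected transfer bound]\label{cor:life}
Suppose searches in $\M_1,\dots,\M_m$ have counts $N_k$ and average regrets
$\rho_k$ at $(s,a)$. With probability at least $1-\delta$,
\[
Q^*_{\M}(s,a)\le\min_{1\le k\le m}\Bigl[Q^{N_k}_{\M_k}(s,a)+L\,d_\infty(\M,\M_k)
+V\sqrt{\frac{\ln(m/\delta)}{2N_k}}+\rho_k\Bigr].
\]
\end{corollary}

The square-root term is at most the one in~\cite{ZL25} whenever
$m\le16/\delta^3$. The regret $\rho_k$ is not observed, so it must be bounded
separately before the corollary can be used as a certificate.

\subsection{Covering Signed Rewards and Coupled Searches}

The restatement in~\cite{ZAL26} assumes only $|R|\le R_{\max}$. Our proof needs
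only that all returns lie in an interval of length $V$. It therefore applies to
signed rewards once $V$ is replaced by $2V$, which doubles $\kappa$ and $P$.
Example~\ref{ex:sign} shows that $P$ must indeed grow.

The assumption of~\cite{ZL25} can also be read as describing two simulations run
in lockstep. In that reading the original constants survive for signed rewards,
by the same two steps.

\begin{proposition}[Coupled searches]\label{prop:coupled}
Let $|R|,|R'|\le R_{\max}$ and $N=N'$. Suppose the $i$-th simulations of the two
searches take the same action at every step and stop together, by any rule based
on their joint past. Suppose also that, until they first separate, their next
states from a common pair $(x,b)$ differ with probability $\tau(x,b)$. Then, with
probability at least $1-\delta$,
\[
\bigl|Q^N_{\M}(s,a)-Q^{N}_{\M'}(s,a)\bigr|\le L(\Delta R+\kappa\Delta P)+P(N,N).
\]
\end{proposition}

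\section{Keeping the Averaged Distance}\label{sec:avg}

The distance in~\eqref{eq:printed} is
\[
d(\M,\M')=\frac1{|\St|^2|\Ac|}\sum_{s,a,x}
\bigl[\,|R^a_s-R'^a_s|+\kappa\,|P^a_{sx}-P'^a_{sx}|\,\bigr].
\]
An average is attractive because it can be estimated from samples. It can be kept,
but only with a Lipschitz constant that grows with the size of the MDP.

\begin{theorem}[Best constant for the averaged distance]\label{thm:avg}
Let $|\St|\ge2$. Theorem~\ref{thm:main} remains true with $L\,d_\infty$ replaced by
\[
\frac{|\St|^2|\Ac|}{2(1-\gamma)}\;d(\M,\M').
\]
For every $\St$, $\Ac$, $\gamma$ and $\delta$, no smaller coefficient of $d$ is
valid, even when both searches follow one policy that is optimal in both MDPs.
\end{theorem}

The coefficient equals $L$ only when there are two states and one action.

\section{Evaluations of the Original Statement}\label{sec:eval}

We now test \eqref{eq:printed} on three small examples. The statement
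in~\cite{ZL25} says ``for some'' $\delta>0$. Taken literally this is true but
empty, because $\delta=2e^{-2\min(N,N')}$ gives $P=2V$, which bounds any
difference of returns. We read it for a prescribed $\delta\in(0,1)$, as its proof
and the restatement in~\cite{ZAL26} do.

\begin{example}[The average is not enough]\label{ex:avg}
Take one action and two absorbing states $s,z$. In $\M$ the reward is $R_{\max}$
at $s$ and $0$ at $z$, and in $\M'$ all rewards are $0$. The two searches
necessarily choose the same actions, and their estimates at $s$ are $V$ and $0$.
For every $\kappa$ we have $L\,d=V/2$. Also $P(N,N')<V/2$ once
$\min(N,N')>8\ln(2/\delta)$. For all such counts, \eqref{eq:printed} fails with
probability one.
\end{example}

\begin{example}[The policy gap is needed for UCT]\label{ex:uct}
Take three states and $K$ actions. Every action moves $s$ to $x$ and $x$ to the
absorbing state $z$. Action $1$ at $x$ pays $R_{\max}=1$, and all other rewards
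are $0$. Let $\M'=\M$, so that every distance between the tasks is zero. Run UCT
with a fixed $C>0$. At $x$ it first tries each action once, and afterwards it
maximizes the empirical mean plus $C\sqrt{\ln N(x)/N(x,b)}$ over actions $b$.

A simulation through $(s,a)$ returns $\gamma$ if it plays action $1$ at $x$, and
$0$ otherwise. The first such simulation may be a rollout from the new node $x$.
The others among the first $K$ play distinct actions, so
\[
Q^K_{\M}(s,a)\le 2\gamma/K .
\]
Once all actions are tried, action $1$ has mean $1$ and the others have mean $0$.
An action $b\ne1$ is then chosen only if $N(x,b)\le C^2\ln N(x)$. In the first
$K^2$ simulations it is therefore chosen at most $1+2C^2\ln K$ times, apart from
the initial rollout. Hence
\[
Q^{K^2}_{\M'}(s,a)\ge\gamma\Bigl(1-\frac{1+2C^2\ln K}{K}\Bigr).
\]
As $K\to\infty$, the difference of the estimates tends to $\gamma$, while
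$P(K,K^2)\to0$. So \eqref{eq:printed} fails with probability one for large $K$,
whichever distance and Lipschitz constant are used. The transfer
bound~\cite[Corollary~3.3]{ZL25} fails too. With $m=1$ and $N_1=K$ it is at most
$2\gamma/K+P(K,K)\to0$, whereas $Q^*_{\M}(s,a)=\gamma$.
\end{example}

\begin{example}[Signed rewards need a larger confidence term]\label{ex:sign}
Let $\M'=\M$ have one action. The state $s$ pays $0$ and moves with equal
probability to one of two absorbing states, which pay $R_{\max}$ and $-R_{\max}$.
Returns are $\pm\gamma V$. For independent searches with $N=N'$, the central limit
theorem shows that $\sqrt N\,(Q^N_{\M}-Q^N_{\M'})$ is asymptotically normal with
mean $0$ and variance $2\gamma^2V^2$. The failure probability
of~\eqref{eq:printed} thus tends to $\Pr\{|Z|>\sqrt{\ln(2/\delta)}/\gamma\}$ for a
standard normal $Z$. For $\gamma=0.99$ and $\delta=0.01$ this is about
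$0.02>\delta$.
\end{example}

\section{Conclusions}

The Lipschitz aUCT rule does not hold as printed. With a worst-case distance and
a common policy it holds with its original constants, and it follows from one
contraction and one exponential moment. For general searches the same proof adds
the policy gap, which cannot be omitted for UCT. We have not examined the other
theorems of~\cite{ZL25}, and our examples do not bear on its experimental
results.

\appendix
\section{Appendix}

We use Hoeffding's lemma~\cite{H63}: if $Y$ takes values in an interval of length
$c$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{The contraction.} Let $D\le V$ be the supremum of
$|Q^\pi_{\M}-Q^\pi_{\M'}|$ over all policies and all state-action pairs. Fix a
policy $\pi$ and a pair, and let $r,r'$ be its rewards, $p,p'$ its next-state
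distributions and $\tau$ their total variation distance. Let
$v(x),v'(x)\in[0,V]$ be the expected returns in $\M,\M'$ from the next state $x$
on. The continuation of $\pi$ is again a policy, and it chooses its action at $x$
with the same probabilities in both MDPs, so $|v-v'|\le D$. The overlap
$q=\min(p,p')$ has mass $1-\tau$, and
\[
p\cdot v-p'\cdot v'=q\cdot(v-v')+(p-q)\cdot v-(p'-q)\cdot v'.
\]
The last two products both lie in $[0,\tau V]$. Hence, at the chosen pair,
\begin{equation}\label{eq:step}
|Q^\pi_{\M}-Q^\pi_{\M'}|\le|r-r'|+\gamma\bigl[\tau V+(1-\tau)D\bigr]
\le d_\infty+\gamma D .
\end{equation}
Taking the supremum gives $D\le L\,d_\infty$. Since $Q^*=\sup_\pi Q^\pi$, also
$|Q^*_{\M}-Q^*_{\M'}|\le L\,d_\infty$. Now, at $(s,a)$,
\[
\bar Q_{\M}-\bar Q'_{\M'}
=(\bar Q_{\M}-\bar Q'_{\M})+(\bar Q'_{\M}-\bar Q'_{\M'})
=(\rho'-\rho)+(Q^*_{\M}-Q^*_{\M'}),
\]
and in each expression the second bracket has absolute value at most $D$. Thus
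\begin{equation}\label{eq:means}
|\bar Q_{\M}-\bar Q'_{\M'}|\le\beta+L\,d_\infty .
\end{equation}

\emph{The exponential moment.} Put $X=Q^N_{\M}(s,a)-\bar Q_{\M}$ and
$X'=Q^{N'}_{\M'}(s,a)-\bar Q'_{\M'}$. By~\eqref{eq:search},
$X=\frac1N\sum_i(G_i-\E[G_i\mid\F_{i-1}])$. Applying Hoeffding's lemma
conditionally, for $i=N,\dots,1$ in turn, gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda X}\le e^{\lambda^2V^2/(8N)}\qquad(\lambda\in\mathbb R),
\end{equation}
and likewise for $X'$. With $n=\min(N,N')$, convexity gives
\[
\E e^{\lambda(X-X')}\le\tfrac12\E e^{2\lambda X}+\tfrac12\E e^{-2\lambda X'}
\le e^{\lambda^2V^2/(2n)} .
\]
Markov's inequality with $\lambda=\pm nt/V^2$ yields
$\Pr\{|X-X'|>t\}\le2e^{-nt^2/(2V^2)}$, which equals $\delta$ at $t=P(N,N')$.
Adding~\eqref{eq:means} proves~\eqref{eq:main}. In cases (i) and (ii) we have
$\bar Q_{\M}=\bar Q'_{\M}$, and in case (iii) we have $\rho=\rho'=0$.
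\end{proof}

\paragraph{Remark.} The first inequality in~\eqref{eq:step} also shortens the
proof of the optimal simulation lemma~\cite[Theorem~1]{LP24}, which is obtained
there by tracking the overlap of the $t$-step distributions. Let $R_{\max}=1$, and
suppose $|r-r'|\le\epsilon_R$ and $\tau\le\epsilon_T/2\le1$ at every pair. Since
$D\le V$, the bracket in~\eqref{eq:step} is nondecreasing in $\tau$. Substituting
$\tau=\epsilon_T/2$ and solving for $D$ gives their bound,
\[
D\le\frac1{1-\gamma}-\frac{1-\epsilon_R}{1-\gamma(1-\epsilon_T/2)} .
\]

\subsection{Proof of Corollary~\ref{cor:life}}

\begin{proof}
Let $X_k$ be the variable $X$ of the search in $\M_k$. At $(s,a)$, the contraction
gives
\[
Q^*_{\M}\le Q^*_{\M_k}+L\,d_\infty(\M,\M_k)
=Q^{N_k}_{\M_k}-X_k+\rho_k+L\,d_\infty(\M,\M_k).
\]
By~\eqref{eq:mgf} and Markov's inequality, $\Pr\{-X_k>t\}\le e^{-2N_kt^2/V^2}$.
This equals $\delta/m$ at $t=V\sqrt{\ln(m/\delta)/(2N_k)}$. A union bound over $k$
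finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coupled}}

\begin{proof}
Let $D\le2V$ be the supremum of $\E|G-G'|$ over all such pairs of simulations and
all common starting pairs, where $G,G'$ are the returns. If the states separate at
the first step, the remaining returns differ by at most $2V$. Otherwise what
remains is another such pair of simulations. Since $2\tau\le\Delta P$,
\[
D\le\Delta R+\gamma(V\Delta P+D),\qquad\text{so}\qquad
D\le L(\Delta R+\kappa\Delta P).
\]
The variables $|G_i-G'_i|$ lie in $[0,2V]$ and have conditional means at most $D$
given the joint past. By the argument for~\eqref{eq:mgf}, with $2V$ in place of
$V$, their average exceeds $D+t$ with probability at most $e^{-Nt^2/(2V^2)}$. This
equals $\delta/2$ at $t=P(N,N)$. Their average is at least
$|Q^N_{\M}(s,a)-Q^N_{\M'}(s,a)|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

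\begin{proof}
Since $|\St|\ge2$,
\[
\frac{|\St|^2|\Ac|}{2}\,d
=\sum_{s,a}\Bigl[\frac{|\St|}{2}\,|R^a_s-R'^a_s|+\kappa\,\tau(s,a)\Bigr]
\ge d_\infty ,
\]
which proves the first claim.

For the second, let every state of $\M$ be absorbing, with reward $R_{\max}$ at
one pair $(s,a)$ and $0$ elsewhere. Let $\M'$ differ only in that $(s,a)$ moves to
a fixed other state with probability $\epsilon$. Always playing $a$ is optimal in
both MDPs, and the two values at $(s,a)$ differ by
\[
\frac{R_{\max}}{1-\gamma}-\frac{R_{\max}}{1-\gamma(1-\epsilon)}
=\frac{\kappa\epsilon}{1-\gamma+\gamma\epsilon},
\qquad\text{while}\qquad d=\frac{2\kappa\epsilon}{|\St|^2|\Ac|}.
\]
The ratio tends to $|\St|^2|\Ac|/(2(1-\gamma))$ as $\epsilon\to0$. Given any
smaller coefficient $c$, fix $\epsilon$ so that the value difference exceeds
$c\,d$. Let both searches always play $a$, so that $\beta=0$. As $N=N'\to\infty$,
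the estimates converge to the two values by the law of large numbers, and
$P(N,N)\to0$. The bound with coefficient $c$ therefore fails with probability
tending to one.
\end{proof}

\end{document}
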